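# Universal probabilistic sampling with $m+10$ recurrent neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Jiang, Rao and Shea-Brown introduced reservoir-sampler networks, which are noisy firing-rate circuits with a linear readout. They showed that the drift of such a network can match the score of an exponentially decaying density on $\mathbb R^m$ once the reservoir is large enough. We prove that the reservoir does not have to grow. For ReLU, tanh and a general class of monotone transfer functions, $m+10$ neurons suffice for every accuracy and every locally bounded target density with finite second moment and finite Fisher information. The network is ergodic, each neuron receives independent noise, and the recurrent matrix has rank at most five. We control the score of the true stationary output density and its Kullback–Leibler divergence, and we can make successive samples nearly independent at any prescribed spacing. For the standard transfer functions, we also prove that $m$ neurons are too few, and that no bounded size suffices if all recurrence passes through the readout, as it does in the original construction.

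## 1 Introduction

The neural sampling hypothesis reads the variability of cortical responses as a stream of draws from a probability distribution [16]. Circuit models of this idea have largely dealt with Gaussian targets or with matching a few moments [14, 8]. Chen et al. [4] asked which recurrent architectures can sample from general distributions. Their main result, Theorem 3 of [4], states that a sufficiently large firing-rate reservoir with a linear readout can match the score of the target.

That theorem reduces sampling to the approximation of a vector field by one hidden layer. So does the recent embedding of stochastic differential equations in low-rank networks [20]. In both cases the number of neurons depends on the target and grows with the accuracy. Universal systems of fixed size are known for noiseless computation [25, 3, 1], but they run from an exactly prepared state. A stationary sampler has no such state, because noise makes it forget how it started. We therefore ask how many neurons a noisy circuit needs for its *stationary* output to approximate an arbitrary distribution on $\mathbb R^m$.

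We determine this number up to an additive constant.

1. We put the theorem of [4] in a form that concerns the true stationary density, with no truncation of the drift and with weaker tail conditions (Section 3.1, Proposition 1).
2. We show that the architecture of that theorem cannot be universal at any bounded size (Section 3.2, Proposition 2).
3. Our main result is that $m+10$ neurons are universal when the recurrent weights need not factor through the readout (Section 3.3, Theorem 3).
4. We deduce that the least universal size lies between $m+1$ and $m+10$, and that $m+10$ neurons approximate every stationary process with continuous paths (Section 4).

For circuit modelling, this means that hidden degrees of freedom are necessary, and that ten are enough in every dimension. A need for large reservoirs must come from other constraints, such as synaptic precision or learning.

## 2 Background

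### 2.1 Reservoir-sampler networks and stationary distributions

A *reservoir-sampler network* (RSN) with $n$ neurons is the system

$$dr=\alpha\big(-r+\phi(W_{\rm rec}r+I)\big)\,dt+\sigma\,dB_t,\qquad x=W_{\rm out}r\in\mathbb R^m. \tag{1}$$

Here $\alpha>0$, the transfer function $\phi$ acts coordinatewise, and $B$ is a standard Brownian motion. We call the RSN *closed* if $W_{\rm rec}=\widetilde W W_{\rm out}$. Its output then obeys an equation of its own:

$$dx=\alpha\big(-x+W_{\rm out}\phi(\widetilde Wx+I)\big)\,dt+W_{\rm out}\sigma\,dB_t. \tag{2}$$

A diffusion is *ergodic* if it has a unique stationary law and converges to it in total variation from every initial state. We use the following standard criterion.

**Ergodicity criterion.** *Suppose that the drift is locally Lipschitz, the noise matrix is constant and invertible, and the solution from every initial state exists for all time with bounded second moments. Then the diffusion is ergodic.*

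Such a diffusion is strong Feller and irreducible, so the criterion follows from the Krylov–Bogolyubov and Doob–Khasminskii theorems [6, Chapters 3–4].

### 2.2 Score matching and the known universality theorem

Let $\mathcal P_m$ be the set of locally bounded probability densities $p$ on $\mathbb R^m$ with finite second moment and $\sqrt p\in H^1(\mathbb R^m)$. The last condition says that the Fisher information is finite. The score is $\nabla\log p=2\nabla\sqrt p/\sqrt p$ on $\{p>0\}$. Put

$$J(p\|q)=\mathbb E_{x\sim p}|\nabla\log p(x)-\nabla\log q(x)|^2,\qquad \mathcal E(p,q)=J(p\|q)+\mathrm{KL}(p\|q).$$

Theorem 3 of [4] treats positive $C^1$ densities that decay exponentially and have a score of polynomial growth. All of these lie in $\mathcal P_m$. The class $\mathcal P_m$ also contains Student $t$ densities with more than two degrees of freedom, products of Laplace densities, and smooth densities of compact support.

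For such a target and any $\varepsilon>0$, the proof in [4] gives a closed RSN of unspecified size whose normalized drift has mean squared distance less than $\varepsilon$ from $\nabla\log p$. It sets the drift to zero outside a bounded set, and it identifies the normalized drift with the stationary score. The first convention, taken literally, leaves no stationary probability law. The second requires the drift to be a gradient. We use neither. Throughout, $q$ is the actual stationary output density of the unmodified equation.

## 3 Methods

### 3.1 Is the truncation needed?

We first obtain a version of the known theorem that can be compared with our main result on equal terms.

**Proposition 1.** *Let $\phi$ be globally Lipschitz and not affine. For every $p\in\mathcal P_m$ and $\varepsilon>0$, there is a closed RSN of some size $n$, with $\operatorname{rank}W_{\rm rec}=m$ and $\sigma\in\mathbb R^{n\times m}$, such that (2) is ergodic and its stationary density satisfies $\mathcal E(p,q)<\varepsilon$.*

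Appendix A contains the proof.

### 3.2 Closed networks of bounded size have limited capacity

Call $\phi$ *tame* if it is locally Lipschitz and definable in an o-minimal expansion of the real field. By Wilkie's theorem [28], this includes ReLU, tanh, the logistic function, softplus and the rectified powers $\max(0,u)^k$ with $k\ge1$.

**Proposition 2.** *There is a density $p_*$ satisfying the hypotheses of [4, Theorem 3] with the following property. For every tame $\phi$ and every $n$, there is $\varepsilon_n>0$ such that $J(p_*\|q)\ge\varepsilon_n$ for every positive $C^1$ stationary density $q$ of every equation*

$$dx=\big(A_1x+A_2\phi(A_3x+I)+I'\big)dt+\tilde\sigma\,dB_t,\qquad A_2\in\mathbb R^{m\times n},\quad\tilde\sigma\ne0. \tag{3}$$

The proof is in Appendix B. Equation (3) covers (2), so the size in Proposition 1 must diverge as $\varepsilon\to0$. It also covers both sampler-only models of [4], whose limitations were derived there under an orthogonality assumption on the probability flux. Proposition 2 needs no such assumption.

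### 3.3 Ten extra neurons make a universal sampler

Call $\phi$ *admissible* if it is locally Lipschitz, nondecreasing, nonconstant, bounded below and of at most polynomial growth. Every function listed in Section 3.2 is admissible.

**Theorem 3.** *Let $\phi$ be admissible, and let $m\ge1$ and $\alpha>0$. Let $p\in\mathcal P_m$, $\varepsilon>0$, $\Delta>0$ and $k\in\mathbb N$. There is an RSN with*

$$n=m+10,\qquad \operatorname{rank}W_{\rm rec}\le5,\qquad \sigma\text{ diagonal and positive definite},$$

*such that:*

1. *the network is ergodic;*
2. *its stationary output has a smooth positive density $q$, and*
$$\mathbb E_{x\sim p}|\nabla\log p(x)-\nabla\log q(x)|^2+\mathrm{KL}(p\|q)<\varepsilon;$$
3. *in stationarity, the law of $(x_\Delta,x_{2\Delta},\dots,x_{k\Delta})$ is within $\varepsilon$ of $p^{\otimes k}$ in total variation.*

The proof is in Appendix C. The size depends on neither the target nor the accuracy, and the rank bound does not even depend on $m$. The spacing $\Delta$ may be much shorter than the time constant $1/\alpha$. For ReLU one can take $\sigma$ to be the identity, by replacing each $r_j$ with $r_j/\sigma_{jj}$.

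### 3.4 A recipe for the weights

Rescaling time lets us take $\alpha=1$. A *standard OU process* has independent coordinates, each a stationary solution of $d\xi=-\xi\,dt+\sqrt2\,dB$. Our network replays a stored periodic curve from a random phase and adds Gaussian noise to it.

**Proposition 4.** *Let $\phi$ be admissible, let $c:\mathbb R\to\mathbb R^m$ be $C^1$ and $P$-periodic, and let $U$ be uniform on $[0,P]$. There are stationary processes $Y^j$ converging in law in $C(\mathbb R;\mathbb R^m)$ to $c(U+\cdot)$ with the following property. For every $j$ and every $\tau>0$, the process $Y^j+\tau\xi'$, with $\xi'$ an independent standard OU process, is the stationary output of an ergodic RSN with the size, rank and noise structure of Theorem 3.*

We describe the network here and choose its parameters in Appendix C. By admissibility there are $b_0,b_1\in\mathbb R$ and $b_2>0$ with

$$\phi(b_0)\ne0,\qquad\phi'(b_1)>0,\qquad\phi(b_2)>\phi(-b_2).$$

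Let $\lambda$ be the affine map with $\lambda(\phi(\pm b_2))=\pm1$. Define

$$\ell(s)=\lambda(\phi(b_2s)),\qquad \iota(y)=\frac{\phi(b_1+\kappa y)-\phi(b_1)}{\kappa\,\phi'(b_1)},$$

$$\chi(y,\rho)=K\big[\phi(L(y-\rho))-\phi(L(-y-\rho))\big].$$

The function $\ell$ is nondecreasing with $\ell(\pm1)=\pm1$. For small $\kappa$, the function $\iota$ is close to the identity. For large $K$ and $L$, the force $-\chi$ acts as a pair of walls at $y=\pm\rho$.

All inputs depend on five affine functions of the firing rates:

$$g=\frac{r_0-\phi(b_0)}{\nu},\qquad z=z^0+A(r_1,\dots,r_9)^T\in\mathbb R^3,\qquad w=\Gamma\lambda(r_3).$$

Set $\rho_1=\rho_2=\rho:=\Lambda(a-g)$ and $\rho_3=1$. The neurons are as follows.

| Neurons | Argument of $\phi$ | Noise amplitude |
|---|---|---|
| clock $r_0$ | $b_0$ | $\sqrt2\,\nu$ |
| oscillator $r_1,r_2$ | $b_1+\kappa z_1,\ b_1+\kappa z_2$ | $\sqrt2\,\nu$ |
| relay $r_3$ | $b_2z_3$ | $\sqrt2\,\nu$ |
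| walls $r_4,\dots,r_9$ | $L(\pm z_j-\rho_j)$, $j=1,2,3$ | $\sqrt2\,\nu$ |
| decoders $r'_1,\dots,r'_m$ | $b_2+\beta_i(w-i)$, $i=1,\dots,m$ | $\sqrt2\,\tau/G$ |

Every argument is affine in $(g,z,w)$, so $\operatorname{rank}W_{\rm rec}\le5$. Define $h:\mathbb R^3\to\mathbb R^3$ by

$$\begin{aligned}h_1+\mathrm ih_2&=\iota(z_1)+\mathrm i\,\iota(z_2)+\omega(1+\mathrm i)\big(u_0+\iota(z_1)+\mathrm i\,\iota(z_2)-\ell(z_3)\big),\\ h_3&=\eta^{-2}\big(u_0+\iota(z_1)+\ell(z_3)\big).\end{aligned}$$

The vector $(h_j(z)-\chi(z_j,\rho_j))_{j\le3}$ is an affine function of the activations of neurons $1,\dots,9$. Take $z^0$ and $A$ to be its constant and linear parts. Then $dg=-g\,dt+\sqrt2\,dB^0$ and

$$dz_j=\big(-z_j+h_j(z)-\chi(z_j,\rho_j)\big)dt+\sqrt2\,\nu\,(A\,dB^{1:9})_j. \tag{4}$$

Finally, put $\Psi_i(w)=\phi(b_2+\beta_i(w-i))$ and $\bar\Psi=\frac1{m+1}\sum_{j=0}^m\Psi(j)$. The linear readout is

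$$x=G\big(r'-\bar\Psi\,r_0/\phi(b_0)\big). \tag{5}$$

Equation (4) is an unstable spiral coupled to a bistable relay. The number $u_0$ encodes a long switching pattern of the relay, and the decoders turn that pattern into the curve $c$. Whenever the clock $g$ reaches the level $a$, the walls close in and restart the spiral. This resetting allows the encoded information to survive in the stationary law.

## 4 Consequences

### 4.1 The least universal size

Let $n^*(\phi,m)$ be the least $n$ with the following property. For every $p\in\mathcal P_m$ and $\varepsilon>0$, some RSN with $n$ neurons and $\sigma\ne0$ has a positive $C^1$ stationary output density with $J(p\|q)<\varepsilon$.

**Corollary 5.** *If $\phi$ is admissible and tame, then $m+1\le n^*(\phi,m)\le m+10$.*

*Proof.* Theorem 3 gives the upper bound. If $n\le m$ and the output has a density, then $n=m$ and $W_{\rm out}$ is invertible. The network is then closed, and Proposition 2 applies. ∎

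### 4.2 Generating stationary processes

**Corollary 6.** *Let $\phi$ be admissible. Every stationary process $X$ in $\mathbb R^m$ with continuous paths is a limit in law of stationary outputs of ergodic RSNs with $m+10$ neurons.*

*Proof.* Take $N$ independent copies of $X$ on $[0,T]$, and join them cyclically by linear pieces of duration one. Let $\Phi$ be a bounded continuous functional of the path on $[0,R]$, with $R<T$. By the law of large numbers, the average of $\Phi$ over the shifts of this periodic curve is almost surely within $2\|\Phi\|_\infty(R+1)/(T+1)+o(1)$ of $\mathbb E\Phi(X)$ as $N\to\infty$.

Apply this to a countable convergence-determining family, let $T\to\infty$, and mollify the curves. This gives smooth periodic curves whose uniform shifts converge in law to $X$. Now use Proposition 4 and let $\tau\to0$. ∎

## 5 Discussion

Propositions 1 and 2 show that a closed network is universal only in the limit of infinite size. Theorem 3 avoids this limit because its output need not be Markov. The network never represents the score as a drift, although the score of its stationary output converges.

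Like the theorem of [4], ours concerns expressivity with unrestricted parameters. The construction uses large, finely tuned weights, and the noise in the first ten neurons is small relative to the signal. We prove no bound on the weights or on the time needed to approach stationarity. We give no learning rule and report no simulations. Part 3 of Theorem 3 concerns a prescribed number of samples, and over much longer runs the network repeats its stored curve. Theorem 3 does not cover nonmonotone transfer functions, and the exact value of $n^*(\phi,m)$ remains open.

## 6 Conclusion

An ergodic firing-rate network with $m+10$ neurons can match the score and the distribution of every target in $\mathcal P_m$ to any accuracy. For the standard transfer functions, this size is optimal to within nine neurons, and no bounded size is possible when the recurrence factors through the readout.

## Appendix A. Smoothing the target and proof of Proposition 1

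Write $\gamma_\tau$ for the density of $N(0,\tau^2\mathrm{Id}_m)$. Write $q_\psi=e^\psi\gamma_1/Z_\psi$, where $Z_\psi=\int e^\psi\gamma_1$.

**Lemma 7.** *Let $p\in\mathcal P_m$.*

*(a) The infimum of $\mathcal E(p,q_\psi)$ over $\psi\in C_c^\infty$ is zero.*

*(b) Let $q_j,q$ be positive $C^1$ densities with $q_j\to q$ and $\nabla q_j\to\nabla q$ pointwise, and with $|\nabla\log q_j|\le C(1+|x|)$. Then $\mathcal E(p,q_j)\to\mathcal E(p,q)$.*

*(c) If $\psi\in C_c^\infty$, then $\mathcal E(p,q_\psi*\gamma_\tau)\to\mathcal E(p,q_\psi)$ as $\tau\to0$.*

*(d) If probability measures $\mu_j$ converge weakly to $\mu$ and $\tau>0$, then $\mathcal E(p,\mu_j*\gamma_\tau)\to\mathcal E(p,\mu*\gamma_\tau)$.*

*Proof.* (a) Put $f=\log(p/\gamma_1)$. Then $\nabla f=\nabla\log p+x\in L^2(p)$. The inequality $\mathrm{KL}(p\|\gamma_1)\le\frac12J(p\|\gamma_1)$ of Gross [11] gives $f\in L^1(p)$. For bounded $\psi\in H^1_{\rm loc}$,

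$$\mathcal E(p,q_\psi)=\int p\,|\nabla f-\nabla\psi|^2+\int p\,(f-\psi)+\log Z_\psi. \tag{6}$$

Let $f_N$ be $f$ clipped to $[-N,N]$. It is a Lipschitz function of $\sqrt{p/\gamma_1}$, so it lies in $H^1_{\rm loc}$ and has gradient $1_{|f|<N}\nabla f$. Also $e^{f_N}\gamma_1\le p+\gamma_1$. By dominated convergence, (6) tends to zero along $\psi=f_N$.

Now fix $N$ and multiply $f_N$ by a smooth cutoff that equals one on $|x|\le R$ and has gradient $O(1/R)$. As $R\to\infty$, this changes (6) by $o(1)$. Finally, mollify. The mollifications are uniformly bounded, have a common compact support and converge in $H^1$. Since $p$ is locally bounded, (6) again changes by $o(1)$.

(b) Integrating the score from the origin gives $|\log q_j|\le C'(1+|x|^2)$. Dominated convergence applies to both terms of $\mathcal E$.

(c) Write $q_\psi=\gamma_1/Z_\psi+v$ with $v\in C_c^\infty$. For some $C$ we have $|\nabla v|\le C\gamma_1$ and $q_\psi\ge\gamma_1/C$. With $\tilde\gamma=\gamma_1*\gamma_\tau$, it follows that

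$$|\nabla(q_\psi*\gamma_\tau)|\le(|x|/Z_\psi+C)\tilde\gamma,\qquad q_\psi*\gamma_\tau\ge\tilde\gamma/C.$$

Apply (b).

(d) The densities $q_j=\mu_j*\gamma_\tau$ and their gradients converge pointwise. The vector $\tau^2\nabla\log q_j(x)$ is the mean of $y-x$ under the probability measure $\gamma_\tau(x-y)\mu_j(dy)/q_j(x)$. As in [17], Jensen's inequality gives

$$\exp\big(\tfrac12\tau^2|\nabla\log q_j(x)|^2\big)\le\gamma_\tau(0)/q_j(x).$$

By tightness, $q_j(x)\ge\frac12\gamma_\tau(0)e^{-(|x|+R)^2/2\tau^2}$ for some $R$ independent of $j$. Apply (b). ∎

**Proof of Proposition 1.** Choose $\psi\in C_c^\infty$ with $\mathcal E(p,q_\psi)<\varepsilon$. Put $\|v\|_*=\sup_x|v(x)|/(1+|x|)$. Let $\mathcal G$ be the closure in this norm of the span of the gradient fields $w\,\phi(w\cdot x+b)$.

Since $\phi$ is Lipschitz and not affine, some difference $\phi_1=\phi(\cdot+d)-\phi$ is bounded and nonconstant. Hornik [15, Theorem 5] proved that, for such a function, a finite signed measure annihilating all $\phi_1(at+b)$ is zero. By continuity, it suffices to test $a\ne0$. Apply the Hahn–Banach theorem in the space of continuous functions that are $o(|t|)$ at infinity. It shows that every sinusoid is a $\|\cdot\|_*$-limit of linear combinations of these functions.

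Hence $w\cos(w\cdot x+b)\in\mathcal G$ for all $w,b$, and so $\mathcal G$ contains the gradient of every smooth periodic function. Periodizing $\psi$ with growing period gives $\nabla\psi\in\mathcal G$.

We thus obtain finite sums $\nabla\psi_j=W_{\rm out}\phi(\widetilde Wx+I)$ with $\|\nabla\psi_j-\nabla\psi\|_*\to0$ and $\psi_j(0)=\psi(0)$. Then $|\psi_j-\psi|\le o(1)(1+|x|^2)$, so $Z_{\psi_j}\to Z_\psi$. Lemma 7(b) gives $\mathcal E(p,q_{\psi_j})<\varepsilon$ for large $j$.

Append the cancelling pairs $\pm e_i\phi(x_i)$, so that $W_{\rm out}$, $\widetilde W$ and $\widetilde WW_{\rm out}$ all have rank $m$. Following [4], take $\sigma=\sqrt{2\alpha}\,W_{\rm out}^T(W_{\rm out}W_{\rm out}^T)^{-1}$. Equation (2) becomes

$$dx=\alpha\nabla\log q_{\psi_j}(x)\,dt+\sqrt{2\alpha}\,dB,$$

whose stationary density is $q_{\psi_j}$. For large $j$ we have $x\cdot\nabla\log q_{\psi_j}\le C-|x|^2/2$, so the ergodicity criterion applies. ∎

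## Appendix B. Tame families and proof of Proposition 2

We use two facts about o-minimal structures [7, Chapters 3 and 7]. A definable map is $C^1$ on an open set of full measure. The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

**Lemma 8.** *Let $\Theta_k:[0,1]^m\to[-1,1]^d$ belong to one definable family. A subsequence converges in $C^2$ on some cube.*

*Proof.* Let $G_k$ be the set of points near which $\Theta_k$ is $C^1$ and at which all its first partial derivatives have absolute value at most $M$. Consider a line parallel to $e_i$ and one component of $\Theta_k$. The $C^1$ points at which its $i$-th derivative exceeds $M$ form a bounded number of intervals, uniformly in $k$, $M$ and the line. Each has length at most $2/M$. The same holds for derivatives below $-M$. By Fubini's theorem, $G_k$ has volume at least $1/2$ for a large $M$ independent of $k$.

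For $i=1,\dots,m$ in turn, replace the current set $G$ by $\{x:x+[0,\delta]e_i\subset G\}$. These sets form definable families in which $\delta$ is a parameter. Each step therefore removes volume at most $C\delta$, with $C$ independent of $k$ and $\delta$. For small $\delta$ the final set is nonempty, so $G_k$ contains a cube of side $\delta$. Along a subsequence these cubes contain a common cube, on which the first derivatives are bounded by $M$.

Repeat the argument twice on that cube, with the rescaled derivatives in place of $\Theta_k$. This gives a uniform $C^3$ bound on a smaller cube. The Arzelà–Ascoli theorem finishes the proof. ∎

**Proof of Proposition 2.** Take

$$p_*(x)\propto\exp\Big(-\tfrac12|x|^2-\sum_{i=1}^m\sum_{j\ge1}8^{-j}\cos(2^jx_i)\Big).$$

This density is positive and $C^2$, has Gaussian tails, and has a score $s$ of linear growth. The score has coordinates $s_i(x)=\vartheta(x_i)$, where

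$$\vartheta'(t)=-1+\sum_{j\ge1}2^{-j}\cos(2^jt).$$

This function is continuous and nowhere differentiable [12].

Suppose that, for a fixed $n$, equations of the form (3) have stationary densities $q_k$ with $J(p_*\|q_k)\to0$. Then $s_k=\nabla\log q_k\to s$ in $L^2([0,1]^m)$. Let $b_k$ be the drifts, and put $\Sigma_k=\frac12\tilde\sigma_k\tilde\sigma_k^T\ne0$. Define

$$\Theta_k=(M_k,v_k,d_k)=\lambda_k\,(\Sigma_k,b_k,\nabla\cdot b_k),$$

where $\lambda_k(x)>0$ is chosen so that $|\Theta_k(x)|=1$. We set $\nabla\cdot b_k=0$ on the null set where $b_k$ is not differentiable.

The maps $\Theta_k$ belong to one definable family. By Lemma 8, we may assume that they converge in $C^2$ on an open cube $Q$ to $\Theta=(M,v,d)$. Here $|\Theta|=1$ and $M$ is positive semidefinite. Also $\lambda_k=|M_k|/|\Sigma_k|$ is $C^2$ on $Q$.

Stationarity gives $\int q_k(b_k-\Sigma_ks_k)\cdot\nabla f=0$ for all $f\in C_c^1$. Take $f=\lambda_k\psi/q_k$ with $\psi\in C_c^\infty(Q)$, and integrate the term $b_k\cdot\nabla(\lambda_k\psi)$ by parts. This is allowed because $b_k$ is locally Lipschitz. We obtain

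$$\int\psi\,(s_k^TM_ks_k-v_k\cdot s_k-d_k)-\int s_k\cdot\operatorname{div}(\psi M_k)=0.$$

Let $k\to\infty$ and integrate by parts again. Since $\psi$ is arbitrary,

$$\sum_iM_{ii}(x)\,\vartheta'(x_i)+s^TMs-v\cdot s-d=0\quad\text{on }Q.$$

Along a line parallel to $e_i$, every term except $M_{ii}\vartheta'(x_i)$ is $C^1$. Since $\vartheta'$ is nowhere differentiable, $M_{ii}=0$ on $Q$. This holds for each $i$, so $M=0$.

We are left with $\sum_iv_i\vartheta(x_i)+d=0$. If $v_i\ne0$ at some point, solving for $\vartheta(x_i)$ along the same line makes $\vartheta$ twice differentiable on an interval, which is impossible. Hence $v=0$, and then $d=0$. This contradicts $|\Theta|=1$. ∎

## Appendix C. Proof of Theorem 3

The argument has three parts.

1. We construct an ideal binary signal that the decoders turn into a given periodic curve (Lemmas 9 and 10).
2. We show that the noisy network reproduces this signal after a reset (Lemmas 11–13), which gives Proposition 4.
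3. We store a list of samples in the curve and pass to score convergence by Gaussian smoothing.

Throughout, $\alpha=1$ and $\phi_+=\phi-\inf\phi$. The function $\phi_+$ is nonnegative and nondecreasing, tends to zero at $-\infty$, and satisfies $\phi_+(b_2)>0$. Define the filter

$$\mathcal Hf(t)=\int_{-\infty}^te^{-(t-t')}f(t')\,dt'.$$

Integration by parts gives

$$\Big|\int_{t_1}^te^{-(t-t')}f(t')\,dt'\Big|\le2\sup_{t_1\le t_2\le t}\Big|\int_{t_1}^{t_2}f\Big|. \tag{7}$$

### C.1 The ideal signal

We first choose the slopes $\beta_i$ so that $\Psi(0),\dots,\Psi(m)$ are affinely independent. Consider the matrix with columns $j=0,\dots,m$, whose row $0$ consists of ones and whose row $i$ has entries $\phi_+(b_2+\beta_i(j-i))$. As $\beta_i\to\infty$, the entries of row $i$ with $j\le i$ tend to $(0,\dots,0,\phi_+(b_2))$. Choosing $\beta_1,\beta_2,\dots$ successively therefore makes every leading principal minor nonzero, as required.

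Put $F=G(\Psi-\bar\Psi)$ and $\mathcal Df=\mathcal H[F(\Gamma\mathcal Hf)]$. The operator $\mathcal D$ commutes with time shifts.

**Lemma 9.** *Let $c$ be $C^1$ and $P$-periodic, and let $\delta>0$. There are $G,\Gamma,T_0,\delta'>0$ and a continuous $P$-periodic function $f:\mathbb R\to[-1,1]$ such that:*

*(a) $\sup_t|\mathcal Df(t)-c(t)|\le\delta$.*

*(b) If $R>0$ and measurable $f_1,f_2:\mathbb R\to[-1,1]$ satisfy $|\int_{-T_0}^t(f_1-f_2)|\le3\delta'$ for $-T_0\le t\le R$, then $|\mathcal Df_1-\mathcal Df_2|\le\delta$ on $[0,R]$.*

*Proof.* (a) For large $G$, the simplex with vertices $F(0),\dots,F(m)$ contains the range of $c+\dot c$. Write $c+\dot c=\sum_j\pi_j(t)F(j)$ in barycentric coordinates. Cut each period into $N$ equal cells. Let $w^0$ be a periodic step function that, in each cell, spends time $\int_{\rm cell}\pi_j$ at level $j$.

Then $F(w^0)-c-\dot c$ is uniformly bounded and integrates to zero on each cell. Since $\mathcal H(c+\dot c)=c$, inequality (7) gives $\mathcal H[F(w^0)]=c+O(1/N)$. Fix a large $N$ and mollify $w^0$ to a smooth periodic $w^*$. The resulting change in $F(w^0)$ can be made arbitrarily small in $L^1(0,P)$, so we can ensure $|\mathcal H[F(w^*)]-c|\le\delta$. Take $\Gamma>\sup|w^*+\dot w^*|$ and $f=(w^*+\dot w^*)/\Gamma$. Then $\Gamma\mathcal Hf=w^*$.

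(b) We have $|\mathcal H(f_1-f_2)|\le2$ everywhere. By (7), this quantity is at most $6\delta'+2e^{-(t+T_0)}$ on $[-T_0,R]$. Let $M$ be the Lipschitz constant of $F$ on $[-\Gamma,\Gamma]$. Then on $[0,R]$,

$$|\mathcal Df_1-\mathcal Df_2|\le M\Gamma\big(6\delta'+2(1+T_0)e^{-T_0}\big).$$

Choose $\delta'$ small and $T_0$ large. ∎

The *ideal oscillator* has state $(\zeta^*,S)\in\mathbb C\times\{\pm1\}$ and obeys

$$\dot\zeta^*=\omega(1+\mathrm i)(\zeta^*-S),\qquad\zeta^*(0)=u_0,\quad S(0)=1.$$

The sign $S$ is reversed as soon as $\operatorname{Re}\zeta^*=-S$.

**Lemma 10.** *Let $f:[0,T]\to[-1,1]$ be continuous, and let $\delta'>0$. There are $\omega>0$ and $u_0\in(1,2)$ such that $|\int_0^t(S-f)|\le\delta'$ on $[0,T]$. There are finitely many switches in $[0,T]$. Each switch away from $S=\pm1$ is a transversal crossing at a point $\mp(1+\mathrm iy)$ with $0\le y\le\frac12$.*

*Proof.* First take $\omega=1$ and any integers $k_1,\dots,k_N\ge0$. Set $y_{N+1}=0$ and define backwards

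$$\theta_j=2\pi k_j+\frac\pi2+\arctan\frac{y_{j+1}}2,\qquad y_j=e^{-\theta_j}\sqrt{4+y_{j+1}^2}.$$

Since $e^{-\pi/2}\sqrt{17/4}<\frac12$, induction gives $0<y_j<\frac12$ for $j\le N$.

With $S=1$, the solution through $1+\mathrm iy_j$ at time zero is

$$1+y_je^t(-\sin t+\mathrm i\cos t).$$

At $t=\theta_j$ it equals $-(1+\mathrm iy_{j+1})$. The function $e^t\sin t$ is below $e^{2\pi k_j+\pi/2}$ before time $2\pi k_j+\pi/2$. From that value it increases strictly until time $2\pi k_j+3\pi/4>\theta_j$. Hence $\theta_j$ is the first time at which the real part equals $-1$. The real part has derivative $-2+y_{j+1}<0$ there.

Phases with $S=-1$ follow by symmetry. Start the first phase at $t=-\pi/2$, that is, at the real point $u_0=1+y_1e^{-\pi/2}$. Phase $j$ then lasts between $2\pi k_j$ and $2\pi(k_j+1)$. For general $\omega$, all durations are divided by $\omega$.

Now match the integral of $f$ on each cell of a fine partition by a step function $S^0$ with values $\pm1$, so that $|\int_0^t(S^0-f)|\le\delta'/2$. Let $d_1,\dots,d_N\ge0$ be its alternating durations, beginning with $+1$. Take $k_j=\lceil\omega d_j/2\pi\rceil$. The $N$ phases cover $[0,T]$, and $S\to S^0$ in $L^1(0,T)$ as $\omega\to\infty$. ∎

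### C.2 The noisy network

Fix $\omega>0$, $u_0\in(1,2)$ and $0<\eta<1/10$. Choose $\kappa\in(0,1]$ such that $|\iota(y)-y|\le\eta$ for $|y|\le1/\eta$. This determines $h$.

**Lemma 11.** *There are $K,L>0$ such that, for all $y,\rho\in\mathbb R$ and $z\in\mathbb R^3$:*

- *(W1) $y\,\chi(y,\rho)\ge0$.*
- *(W2) If $|y|\le\rho-\eta$, then $|\chi(y,\rho)|\le\eta$.*
- *(W3) If $d:=|y|-|\rho|\ge\eta$ and $|z|_\infty\le d/\eta^2$, then $|\chi(y,\rho)|\ge|h(z)|_\infty+1/\eta$.*

*Proof.* Monotonicity gives (W1). It also gives a constant $K_0$, depending on $\eta$, such that

$$|h(z)|_\infty\le K_0\big(1+\phi_+(|b_1|+(1+b_2)|z|_\infty)\big).$$

Set $K=K_0+(K_0+2/\eta)/\phi_+(b_2)$. Choose $L\ge(|b_1|+1+b_2)/\eta^2$ so large that $K\phi_+(-L\eta)\le\eta$.

In (W2), both arguments of $\phi$ are at most $-L\eta$, which gives the bound. In (W3), the number $Ld$ is at least $b_2$ and at least $|b_1|+(1+b_2)|z|_\infty$. Therefore

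$$|\chi(y,\rho)|\ge K\phi_+(Ld)-K\phi_+(-Ld)\ge|h(z)|_\infty+2/\eta-\eta.\qquad∎$$

The matrix $A$ is now determined. Choose $0<\nu\le\eta$ with $\nu\|A\|\le\eta^2$. Let $\xi$ solve $d\xi=-\xi\,dt+\sqrt2\,dB^{1:9}$, and put $e=\nu A\xi$ and $\hat z=z-e$. Equation (4) becomes the ordinary differential equation

$$\dot{\hat z}_j=-\hat z_j+h_j(z)-\chi(z_j,\rho_j),\qquad z=\hat z+e, \tag{8}$$

with $|e|_\infty\le\eta^2|\xi|$. Put $V=|\hat z|_\infty$ and $N_t=1+|\rho(t)|+|\xi_t|$.

**Lemma 12.** *For $t_1\le t$,*

$$V_t\le\max\Big\{e^{-(t-t_1)}V_{t_1},\ 3\sup_{t_1\le t'\le t}e^{-(t-t')}N_{t'}\Big\}. \tag{9}$$

*The whole network and its autonomous part $(r_0,\dots,r_9)$ are ergodic.*

*Proof.* Suppose that $V\ge3N$ and $|\hat z_j|=V$. Then $z_j$ has the sign of $\hat z_j$. Moreover,

$$d=|z_j|-|\rho_j|\ge V-2N\ge V/3\ge1,\qquad|z|_\infty\le4V/3\le4d.$$

By (W1) and (W3), $\frac d{dt}|\hat z_j|\le-|\hat z_j|$. Thus $e^tV_t$ is nonincreasing on every interval where $V>3N$. This proves (9).

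The suprema of $N$ over unit intervals in $[0,\infty)$ have uniformly bounded moments of every order. So (9) excludes explosion of $z$ and bounds all its moments uniformly in time. Each firing rate solves a stable linear equation forced by its activation. By the polynomial growth of $\phi$, the same conclusions hold for $r_0,\dots,r_9$, then for $w$, and then for $r'$. Apply the ergodicity criterion. ∎

The next lemma is deterministic. Let $(\zeta^*,S)$ be as in Lemma 10, and put $\rho_*=2+\sup_{[0,T]}|\zeta^*-u_0|$.

**Lemma 13.** *There is $\eta_0\in(0,1/10)$ such that the following holds for all $\eta\le\eta_0$ and $T'\le T$. Let $e$ and $\rho$ be continuous on $[0,T']$, with $|e|_\infty\le\eta$ and $\rho\ge\rho_*$. Let $\hat z$ solve (8), with $|\hat z_1(0)|,|\hat z_2(0)|\le\eta_0$ and $|\hat z_3(0)|\le1+2\eta$. Then*

$$\int_0^{T'}|\ell(z_3)-S|\,dt\le\delta'.$$

*Proof.* Extending $e$ and $\rho$ by constants, we may assume $T'=T$. Here $o(1)$ denotes a quantity that tends to zero with $\eta_0$, uniformly over the allowed data. Write

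$$\zeta=u+\mathrm iv=u_0+\hat z_1+\mathrm i\hat z_2,\qquad s=\hat z_3.$$

Stop the solution if $|\zeta-u_0|$ reaches $\rho_*-1$. We show that $\zeta=\zeta^*+o(1)$ up to that time, so the solution is in fact never stopped.

Before stopping, (W1) and (W3) keep $|s|\le1+2\eta$. By (W1), (W2) and the local Lipschitz continuity of $\ell$, there is $C\ge1$ independent of $\eta$ such that

$$\begin{aligned}
&|\dot\zeta-\omega(1+\mathrm i)(\zeta-\ell(s))|\le C\eta, &&&&\text{(10)}\\
&\eta^2\dot s\ge u+\ell(s)-C\eta &&\text{if }s\le1-2\eta,&&\text{(11)}\\
&\eta^2\dot s\le u+\ell(s)+C\eta &&\text{if }s\ge-1+2\eta,&&\text{(12)}\\
&|\ell(s)\mp1|\le C\eta &&\text{if }|s\mp1|\le2\eta.&&\text{(13)}
\end{aligned}$$

In particular, $|\ell(s)|\le1+C\eta$, and $\dot\zeta$ is bounded uniformly in $\eta$.

*Start.* On $[0,\eta]$ we have $u=u_0+o(1)$. By (11), $\eta^2\dot s\ge(u_0-1)/2$ there while $s\le1-2\eta$. So $s\ge1-2\eta$ at some time of order at most $\eta^2$.

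*Holding a phase.* Suppose that $s\ge1-2\eta$ and $\zeta=\zeta^*+o(1)$ at a time within $o(1)$ of the start of an ideal phase $S=1$. Let $t'$ be the first later time at which $u=-1+3C\eta$. Before $t'$, (11) and (13) give $\dot s>0$ whenever $s=1-2\eta$. Hence $s\ge1-2\eta$ and $\ell(s)=1+O(\eta)$ up to $t'$.

By (10) and Gronwall's inequality, $\zeta$ stays within $o(1)$ of the ideal solution with $S=1$, continued past its switching time if necessary. The real part of that solution first meets $-1$ at the switch, and it crosses transversally. Thus, unless $T$ is reached first, $t'$ is within $o(1)$ of the ideal switching time. Also $\zeta(t')=-1-\mathrm iy+o(1)$ with $0\le y\le\frac12$.

*Switching.* On $[t',t'+\sqrt\eta]$ we still have $\zeta=-1-\mathrm iy+o(1)$. While $\ell(s)>0$, we have $s\ge-1+2\eta$, and (10) gives

$$\dot u=\omega(u-\ell(s)-v)+O(\eta)\le-\omega/4.$$

If this lasts for time $24C\eta/\omega$, then $u\le-1-3C\eta$. From then on, (12) gives $\dot s\le-C/\eta$ for as long as $\ell(s)>0$. So $\ell(s)$ reaches zero within time $O(\eta)$ of $t'$. After that, (12) and the monotonicity of $\ell$ give $\eta^2\dot s\le-1/2$ until $s=-1+2\eta$. The whole switch takes time $O(\eta)$, which is less than $\sqrt\eta$.

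Estimates (10)–(13) are unchanged if $(\zeta,s,\ell(\cdot))$ is replaced by $(-\zeta,-s,-\ell(-\,\cdot))$. The same argument therefore treats the next phase. Induction over the finitely many phases gives $\zeta=\zeta^*+o(1)$. It also shows that $\ell(z_3)=S+O(\eta)$ outside a set of times of measure $o(1)$. Since $\ell(z_3)$ is bounded, the claim follows. ∎

### C.3 Proof of Proposition 4

Fix $\delta,R>0$.

**Step 1. Choosing the parameters.** Take $G,\Gamma,f,T_0,\delta'$ from Lemma 9. Let $g$ be a standard OU process on $\mathbb R$, and let

$$t_0=\sup\{t\le0:g_t\ge a\},$$

which is almost surely finite.

As $a\to\infty$, the law of $-t_0$ modulo $P$ tends to the uniform law. Indeed, the time elapsed since the last visit to $[a,\infty)$ is a stationary process. For fixed $t>0$, it increases by exactly $t$ over $[0,t]$ with probability tending to one. Every weak limit of its law modulo $P$ is therefore rotation invariant.

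Make the remaining choices in this order.

1. Choose $a$ so that this law is within $\delta$ of uniform in the Prokhorov metric of the circle, and so that $g<a$ on $[-T_0-1,R]$ with probability greater than $1-\delta$.
2. Choose $T$ so that $R-t_0\le T$ with probability greater than $1-\delta$.
3. Take $\omega,u_0,S$ from Lemma 10 and $\rho_*,\eta_0$ from Lemma 13. None of these depends on $\Lambda$. Put $t_*=\eta_0/(4+16\omega)$ and $t_1=t_0+t_*$.
4. On the event in item 1, $a-g$ has a positive minimum on $[t_1,R]$. Choose $\Lambda$ so large that, with probability greater than $1-3\delta$, the events in items 1 and 2 hold and $\rho\ge\rho_*$ on $[t_1,R]$. Call this joint event $E$.

**Step 2. Resetting.** Let $\eta\to0$ along a sequence. For each $\eta$, take the stationary solution $(r_0,\dots,r_9)$ on $\mathbb R$ together with its driving Brownian motion. Using conditional laws, place all these solutions on one probability space with the same Brownian motion. The stationary processes $g$ and $\xi$ are then common to all of them.

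Let the initial time in (9) tend to $-\infty$. The first term tends to zero in probability, by stationarity. Almost surely $N_t=O(1+|t|)$, and hence

$$|z(t)|_\infty+|\hat z(t)|_\infty\le C_1(1+|t|)\quad\text{for all }t\in\mathbb R, \tag{14}$$

with a random constant $C_1$ independent of $\eta$.

Fix such a realization and a compact time interval. For small $\eta$, we have $|e|_\infty\le\eta$ and $|z|_\infty\le1/\eta$ on this interval. Then (W1) and (W3) give

$$\frac d{dt}|\hat z_j|\le-\frac1\eta\quad\text{whenever }|\hat z_j|\ge|\rho_j|+2\eta. \tag{15}$$

Apply (14) and (15) with $j=3$, beginning one time unit earlier. On every compact interval we obtain $|\hat z_3|\le1+2\eta$ for small $\eta$.

On $E$ we have $\rho(t_0)=0$. For any $d>0$, continuity gives $|\rho|\le d$ on an interval that ends at $t_0$ and does not depend on $\eta$. By (14) and (15), $|\hat z_j(t_0)|\le d+2\eta$ for $j=1,2$ and small $\eta$. So $\hat z_1(t_0)$ and $\hat z_2(t_0)$ tend to zero.

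As long as $|\hat z_1|,|\hat z_2|\le1$, we have $|h_1|,|h_2|\le2+8\omega$ for small $\eta$. When $|\hat z_j|>\eta$, neither the leak nor the wall pushes $\hat z_j$ away from zero. Therefore, for small $\eta$,

$$|\hat z_j(t_1)|\le(2+8\omega)t_*+o(1)<\eta_0,\qquad j=1,2.$$

Lemma 13 now applies from time $t_1$. Almost surely on $E$, for all small $\eta$,

$$\int_{t_1}^R|\ell(z_3(t))-S(t-t_1)|\,dt\le\delta'. \tag{16}$$

**Step 3. Reading out.** The decoders do not feed back. In stationarity, $r'=\mathcal H[\Psi(w)]+(\tau/G)\xi'$, where $\xi'$ is a standard OU process independent of the first ten neurons. By (5), $x=Y+\tau\xi'$, where

$$Y=\mathcal H[F(w)]-\frac{\nu G\bar\Psi}{\phi(b_0)}\,g,\qquad w=\Gamma\mathcal H[\ell(z_3)]+\Gamma\lambda'\nu\,\xi_3,$$

and $\lambda'$ is the slope of $\lambda$. The process $Y$ does not depend on $\tau$.

Let $f^\eta$ be $\ell(z_3)$ clipped to $[-1,1]$. By Step 2, $\ell(z_3)-f^\eta\to0$ locally uniformly, almost surely. By (14) and the growth of $\phi$, the functions $\ell(z_3)$, $w$ and $F(w)$ are bounded by a polynomial in $|t|$ that does not depend on $\eta$. Dominated convergence, applied to each of the two filters, gives

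$$\sup_{[0,R]}|Y-\mathcal Df^\eta|\to0\quad\text{almost surely}.$$

Clipping does not increase the integral in (16), and $t_1\le-T_0$ on $E$. Together with Lemma 10, this gives

$$\Big|\int_{-T_0}^t\big(f^\eta(t')-f(t'-t_1)\big)dt'\Big|\le3\delta',\qquad-T_0\le t\le R.$$

By Lemma 9, $|\mathcal Df^\eta(t)-c(t-t_1)|\le2\delta$ on $[0,R]$. Hence some deterministic $\eta$ satisfies

$$\mathbb P\Big(\sup_{0\le t\le R}|Y_t-c(t-t_1)|>3\delta\Big)<4\delta.$$

The phase $-t_1$ modulo $P$ is a fixed rotation of $-t_0$, so its law is within $\delta$ of uniform. Let $\delta\to0$ and $R\to\infty$. The resulting processes $Y$ converge in law to $c(U+\cdot)$ on every interval $[0,R']$, and by stationarity on every compact interval. Lemma 12 gives ergodicity. ∎

### C.4 Completing the proof of Theorem 3

**Step 1.** By Lemma 7(a) and Pinsker's inequality, there is $q_0=q_\psi$ with $\psi\in C_c^\infty$ such that

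$$\mathcal E(p,q_0)<\varepsilon,\qquad\mathrm{TV}(p^{\otimes k},q_0^{\otimes k})<\varepsilon.$$

Let $\mathcal N_\tau$ be the law of $\tau(\xi'_\Delta,\dots,\xi'_{k\Delta})$, which is a nondegenerate Gaussian on $\mathbb R^{km}$. By Lemma 7(c) and the continuity of translation in $L^1$, we can fix $\tau>0$ such that

$$\mathcal E(p,q_0*\gamma_\tau)<\varepsilon,\qquad\mathrm{TV}(p^{\otimes k},q_0^{\otimes k}*\mathcal N_\tau)<\varepsilon. \tag{17}$$

**Step 2.** Draw $Z_0,Z_1,\dots$ independently from $q_0$. Let $c_N$ have period $N\Delta$ and equal $Z_j$ on $[j\Delta,(j+1)\Delta)$ for $0\le j<N$. For $U$ uniform over a period, the law of $(c_N(U+l\Delta))_{l=1}^k$ is the empirical law of the cyclic $k$-blocks of $Z_0,\dots,Z_{N-1}$. By the ergodic theorem, it converges weakly to $q_0^{\otimes k}$ almost surely.

Fix such a realization, mollify each $c_N$ at a sufficiently small scale, and apply Proposition 4. A diagonal choice gives networks with stationary outputs $Y^j+\tau\xi'$ for which the law of $(Y^j_\Delta,\dots,Y^j_{k\Delta})$ converges weakly to $q_0^{\otimes k}$. Each network is ergodic and has the stated size, rank and noise structure.

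**Step 3.** The stationary output density is $q_j=\mathrm{Law}(Y^j_0)*\gamma_\tau$, which is smooth and positive. Lemma 7(d) and (17) give $\mathcal E(p,q_j)<\varepsilon$ for large $j$.

The joint density of the $k$ outputs converges pointwise to that of $q_0^{\otimes k}*\mathcal N_\tau$. By Scheffé's lemma it converges in total variation, so (17) also gives part 3 for large $j$. ∎

## Appendix D. Related works

The model and the question are due to Chen et al. [4]. The closest later work is that of Nartallo-Kaluarachchi, Lambiotte and Goriely [20], who embed a prescribed drift and diffusion in a low-rank network by universal approximation. Equation (4) uses the same familiar reduction of a low-rank network to latent variables. Tzen and Raginsky [26] obtain Kullback–Leibler guarantees at a terminal time, using a time-dependent neural drift whose size depends on the target. We know of no earlier bound on the size of a stationary neural sampler that is independent of both the target and the accuracy.

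Storing unbounded information in a real parameter is an established idea [25]. Fixed-size feedforward universality with specially designed activations appears in [19, 5]. Bournez and Pouly [3] construct a universal polynomial differential equation. Abadie, Hutter and Bölcskei [1] approximate every continuous function on $[-1,1]$ with a discrete-time ReLU recurrent network of bounded dimension. These systems are noiseless, and Gaussian noise is known to restrict long computations in analog networks [18]. Our construction keeps the stored information in the weights and reloads it at random times.

Several ingredients come from other areas.

- The ideal oscillator is a hysteresis chaos generator of the kind studied in [24, 22]. Prescribing the symbol sequence of a chaotic oscillator goes back at least to [13].
- Lemma 9 uses the chattering argument of control theory [10]. Generating a multidimensional law from a scalar signal is related to the space-filling generators of [2].
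- Random restarts as a way of producing a stationary state are studied in [9]. The approximation of stationary laws by periodic orbits is classical; see [23].
- Proposition 1 combines the tied weights of [27] with weighted universal approximation, for which see [15, 21].
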